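# A Short Proof of the Optimal Path Theorem for Generalized Augmented Lagrangians

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short, self-contained proof of the theorem of Huang and Yang on the optimal path and the zero duality gap for generalized augmented Lagrangians. The hypotheses are theirs: a proper objective on $R^n$, a proper, lower semicontinuous and locally uniformly level-bounded parameterization, and a dual function that is finite at some point. The proof uses one decreasing family of compact level sets, taken at the limiting dual value. A single formula for their intersection yields primal solvability, convergence of the path to the optimal set, convergence of the dual values and the zero duality gap. Under the same hypotheses, an exact penalty representation holds if and only if the family is eventually constant.

*MSC subject classification.* Primary: 90C30, 90C46.
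*Key words.* Generalized augmented Lagrangian, optimal path, duality, level set, exact penalty representation.

## 1. Introduction

Augmented Lagrangians restore strong duality for many nonconvex problems in which the ordinary Lagrangian leaves a gap. Rockafellar (1974) showed this for quadratic augmentation, and Rockafellar and Wets (1998, Theorem 11.59) for convex augmenting functions. Huang and Yang (2003) replaced convexity by level-boundedness. Their main result, Theorem 2.1, states that the gap still vanishes under suitable semicontinuity and boundedness assumptions. It also states that the augmented problems have solutions, which approach the primal optimal set as the penalty parameter grows. Extensions and related results can be found in Zhou and Yang (2004), Burachik et al. (2010) and Dolgopolik (2024).

We know of three established routes to conclusions of this kind. Huang and Yang (2003) argue with sequences, and prove the feasibility of limit points, their optimality and the convergence of the values by separate passages to the limit. A second route derives the zero duality gap from the lower semicontinuity of the perturbation function; see Rubinov et al. (2002) and Huang and Yang (2005). That property must first be established, and the path requires a further argument. A third route invokes the general theory of epi-convergence; see Rockafellar and Wets (1998, Chapter 7) and, for penalty methods, Royset (2020).

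In this paper, we prove the full theorem without subsequences, regularity of the perturbation function or epi-convergence. The simplification comes from the choice of level. Let $d$ be the limit of the dual values as the penalty parameter tends to infinity. The level sets of the augmented objectives at height $d$ are nonempty, compact and nested, so they have a common point. Such a point has zero perturbation and primal value at most $d$, which closes the gap. The same sets contain the tails of every optimal path, so they also locate its limit points.

The ingredients are not new. The estimate that bounds the level sets is the one used by Huang and Yang (2003). Intersecting compact level sets to exchange an infimum and a supremum is the classical device behind Dini's theorem and minimax theorems such as those of Fan (1953). Our contribution is to arrange these ingredients so that, once the augmented problems are known to be solvable, all the remaining assertions follow from one identity.

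The paper is organized as follows. In §2, we state and prove the theorem and compare the proof with the three routes above. In §3, we use the same level sets to recover a known criterion for exact penalty representation.

## 2. Optimal path and zero duality gap

An extended real-valued function is *proper* if it never equals $-\infty$ and is finite somewhere. It is *level-bounded* if, for every $\alpha\in R$, the set where it is at most $\alpha$ is bounded. We write lsc for lower semicontinuous.

Let $\varphi$ be a proper function on $R^n$. The primal problem is

$$\inf_{x\in R^n}\varphi(x), \tag{1}$$

and $S$ denotes its optimal set.

DEFINITION 2.1 (Rockafellar and Wets 1998). A function $\bar f$ on $R^n\times R^m$ is a *dualizing parameterization* of $\varphi$ if $\bar f(\cdot,0)=\varphi$. It is *level-bounded in $x$ locally uniformly in $u$* if, for every $\beta\in R$, every point of $R^m$ has a neighborhood $U$ for which the set

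$$\{x\in R^n:\ \bar f(x,u)\le\beta\ \text{ for some } u\in U\}$$

is bounded.

DEFINITION 2.2 (Huang and Yang 2003). A *generalized augmenting function* is an lsc, level-bounded function $\sigma\colon R^m\to[0,+\infty]$ that vanishes at the origin and nowhere else.

Fix a proper dualizing parameterization $\bar f$ and a generalized augmenting function $\sigma$. For $y\in R^m$ and $r>0$, the *generalized augmented Lagrangian* and the *dual function* are

$$l(x,y,r)=\inf_{u\in R^m}\{\bar f(x,u)-\langle y,u\rangle+r\sigma(u)\},\qquad \bar\psi(y,r)=\inf_{x\in R^n}l(x,y,r).$$

Thus $\bar\psi(y,r)$ is the optimal value of the augmented problem

$$P(y,r)\qquad \inf_{(x,u)\in R^n\times R^m}\{\bar f(x,u)-\langle y,u\rangle+r\sigma(u)\},$$

whose optimal set we denote by $V(y,r)$. The *perturbation function* is $p(u)=\inf_x\bar f(x,u)$, so that $p(0)=\inf\varphi$. Restricting $P(y,r)$ to $u=0$ gives weak duality:

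$$\bar\psi(y,r)\le p(0),\qquad \forall\, y\in R^m,\ r>0. \tag{2}$$

Besides the Heine–Borel theorem, we use two textbook facts. A proper function with compact level sets has a nonempty compact set of minimizers (Weierstrass). A nested family of nonempty compact sets has a nonempty compact intersection (Cantor).

THEOREM 2.1 (Huang and Yang 2003). *Let $\varphi$ be proper, and let $\sigma$ be a generalized augmenting function. Let the dualizing parameterization $\bar f$ be proper, lsc and level-bounded in $x$ locally uniformly in $u$. Suppose that $\bar\psi(\bar y,\bar r)>-\infty$ for some $\bar y\in R^m$ and $\bar r>0$. Then*

(i) *$S$ is nonempty and compact;*

(ii) *$V(\bar y,r)$ is nonempty and compact for every $r>\bar r$;*

(iii) *every path $(x(r),u(r))\in V(\bar y,r)$, $r\ge\bar r+1$, is bounded, and its limit points as $r\to+\infty$ belong to $S\times\{0\}$;*

(iv) $\lim_{r\to+\infty}\bar\psi(\bar y,r)=p(0)$;

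(v) $\sup\{\bar\psi(y,r):\ y\in R^m,\ r>0\}=p(0)$.

PROOF. Write

$$F_r(x,u)=\bar f(x,u)-\langle\bar y,u\rangle+r\sigma(u)$$

for the objective of $P(\bar y,r)$. These functions are proper, lsc and nondecreasing in $r$, and

$$F_r(x,0)=\varphi(x),\qquad \lim_{r\to+\infty}F_r(x,u)=+\infty\quad\text{if } u\ne0. \tag{3}$$

*Step 1: The level sets are compact.* Fix $r>\bar r$ and $\alpha\in R$. Since $F_{\bar r}\ge\bar\psi(\bar y,\bar r)$ and $\sigma\ge0$, every point of the closed set $\{F_r\le\alpha\}$ satisfies

$$(r-\bar r)\sigma(u)\le\alpha-\bar\psi(\bar y,\bar r),\qquad \bar f(x,u)\le\alpha+\langle\bar y,u\rangle .$$

As $\sigma$ is level-bounded, the first inequality confines $u$ to a closed ball $B$. The second then gives $\bar f(x,u)\le\beta:=\alpha+\max_{v\in B}\langle\bar y,v\rangle$. Finitely many of the neighborhoods that Definition 2.1 provides for $\beta$ cover $B$, so $x$ is confined to a bounded set as well. Hence $\{F_r\le\alpha\}$ is compact, and Weierstrass' theorem gives (ii).

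*Step 2: Intersect them at the limiting dual value.* The values $\bar\psi(\bar y,r)$ are nondecreasing in $r$. By (2), their limit $d$ satisfies $\bar\psi(\bar y,\bar r)\le d\le p(0)<+\infty$, so it is finite. The sets

$$K_r=\{(x,u):\ F_r(x,u)\le d\},\qquad r>\bar r,$$

are compact and shrink as $r$ grows. Each contains the nonempty set $V(\bar y,r)$, because $\min F_r=\bar\psi(\bar y,r)\le d$. By Cantor's theorem and (3),

$$\varnothing\ \ne\ \bigcap_{r>\bar r}K_r\ =\ \{x:\ \varphi(x)\le d\}\times\{0\}. \tag{4}$$

Since $d\le p(0)=\inf\varphi$, this forces $d=p(0)$. That is (iv), and with (2) it gives (v). The nonempty compact set in (4) is therefore $S\times\{0\}$, which proves (i).

Finally, for each $s\ge\bar r+1$, the tail $\{(x(r),u(r)):\ r\ge s\}$ lies in the compact set $K_s$. So the path is bounded, and its limit points lie in every $K_s$, that is, in $S\times\{0\}$. This proves (iii). $\square$

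REMARK 2.1. Condition (11) of Huang and Yang (2003) says that $F_{\bar r}$ is bounded below, which is the same as $\bar\psi(\bar y,\bar r)>-\infty$. Limit points in (iii) are taken as $r\to+\infty$, as in their proof. Thus Theorem 2.1 has the same hypotheses as their theorem and contains all of its conclusions.

They state (ii) for $r\ge\bar r+1$. The range $r>\bar r$ cannot be extended to its endpoint. Indeed, let $n=m=1$, $\bar f(x,u)=x^2-|u|+e^{-u^2}$, $\sigma(u)=|u|$, $\bar y=0$ and $\bar r=1$. All the hypotheses hold, but $F_1(x,u)=x^2+e^{-u^2}$ has no minimizer.

REMARK 2.2. The proof is simpler than the three routes of §1 in the following respects.

(a) Step 1 is a direct form of the compactness argument of Huang and Yang (2003). Step 2 replaces the rest of their proof: a separate existence argument for (1), a lower limit of $\sigma$ to show that limit points have $u=0$, a lower limit of $\bar f$ to show that they are optimal, and a further subsequence and lower limit to obtain (iv).

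(b) The route through the perturbation function needs a theorem on parametric minimization to show that $p$ is lsc (Rockafellar and Wets 1998, Theorem 1.17). It then treats small and large perturbations separately, and it leaves (ii) and (iii) to be proved. The proof above never considers $p(u)$ for $u\neq0$.

(c) The route through epi-convergence also needs Step 1. It then uses the epi-convergence of monotone sequences and the theorem on convergence in minimization (Rockafellar and Wets 1998, Proposition 7.4 and Theorem 7.33). The latter already contains the substance of (iii) and (iv). Here both results are replaced by (4).

## 3. Exact penalty representation

In this section, we keep the hypotheses of Theorem 2.1 and the notation of its proof. In particular, $K_r=\{F_r\le p(0)\}$.

DEFINITION 3.1 (Rockafellar and Wets 1998). The vector $\bar y$ *supports an exact penalty representation* for (1) if, for all sufficiently large $r$,

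$$\inf_x l(x,\bar y,r)=p(0)\qquad\text{and}\qquad \arg\min_x l(x,\bar y,r)=S.$$

THEOREM 3.1. *Under the hypotheses of Theorem 2.1, the following statements are equivalent:*

(a) *$\bar y$ supports an exact penalty representation;*

(b) *there are $\hat r>0$ and an open neighborhood $W$ of $0\in R^m$ such that*

$$p(u)\ge p(0)+\langle\bar y,u\rangle-\hat r\sigma(u),\qquad\forall\,u\in W;$$

(c) *$K_r=S\times\{0\}$ for all sufficiently large $r$.*

PROOF. If (a) holds, then $F_{\hat r}\ge p(0)$ everywhere for some $\hat r>0$. Taking the infimum over $x$ gives (b) with $W=R^m$.

Assume (b). The compact sets $K_r\setminus(R^n\times W)$ are nested, and by (4) their intersection is empty. By Cantor's theorem, they are empty for all large $r$. If also $r>\hat r$, then every $(x,u)\in K_r$ satisfies

$$p(0)\ge F_{\hat r}(x,u)+(r-\hat r)\sigma(u)\ge p(0)+(r-\hat r)\sigma(u).$$

Hence $u=0$ and $x\in S$. The reverse inclusion follows from (4), so (c) holds.

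Assume (c), and let $r$ be large. Then $F_r$ equals $p(0)$ on $S\times\{0\}$ and exceeds $p(0)$ elsewhere. By Step 1, the infimum $l(x,\bar y,r)=\inf_uF_r(x,u)$ is attained whenever it is finite. So $l(x,\bar y,r)$ equals $p(0)$ for $x\in S$ and exceeds $p(0)$ for $x\notin S$. This is (a). $\square$

REMARK 3.1. The criterion (b) is due to Rockafellar and Wets (1998, Theorem 11.61) for convex $\sigma$. Huang and Yang (2003, Theorems 3.1 and 3.2) extended it to generalized augmenting functions, with a linear growth condition on $\sigma$ unless $\bar y=0$. Dolgopolik (2017, Proposition 3 and Corollary 1) gave a version that needs neither this growth condition nor level-boundedness in $x$. The equivalence of (a) and (b) is therefore known in greater generality than above. Statement (c) ties it to §2: the sets $K_r$ always shrink to $S\times\{0\}$, and exactness means that they reach it at a finite value of $r$.
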